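# NEAR-OPTIMAL SEQUENCING OF ADDITIVE CAPACITY EXPANSION PROJECTS UNDER UNCERTAINTY, AND THE COST OF FIXING THEIR ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *A planner decides, as demand is revealed, which of $K$ indivisible projects to install and when. Installation costs and capacities add across projects, demand is driven by a finite Markov chain, and the operating cost is any nonnegative function that does not increase with capacity. We show that computing the minimal expected discounted cost is PSPACE-hard.*

*Nevertheless, for a fixed number of kinds of capacity and any fixed $\varepsilon>0$, a policy within a factor $1+\varepsilon$ of the best fully adaptive policy can be found in polynomial time. The horizon is infinite, the discount factor is arbitrary, and the projects may be tied into any number of disjoint ordered chains.*

*For one kind of capacity and no engineering constraints on the order, we also find what is lost by fixing the order beforehand. With a single list the worst-case factor is $e$. With $k$ lists it is $1+\Theta(\log k/k)$, however many projects there are.*

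Keywords: Capacity expansion; sequencing; uncertainty; approximation scheme.

## 1. INTRODUCTION

This paper studies how to choose the order and the dates of many indivisible expansion projects when demand is uncertain. Policies are judged by their expected discounted cost. The benchmark is the best policy that may revise both order and dates after every observation.

Under certainty the problem has been solved by dynamic programming over sets of projects (Erlenkotter [1973], Erlenkotter and Rogers [1977]). For special demand processes, uncertainty can be removed by adjusting the interest rate (Manne [1961], Bean *et al.* [1992]). Venezia [1982] treated $K$ projects under a Markov-modulated demand. When the order is given, his recursion has about $K$ capacity states. When the order is free it has $2^K$, and he counted on engineering considerations to remove many of them. Two questions remain. Can a free order be handled when $K$ is large? And how much is lost by fixing it?

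Later work gives partial answers. For related models on explicit scenario trees, Ahmed and Sahinidis [2003], Huang and Ahmed [2009] and Yu and Shen [2024] obtain heuristics that are asymptotically optimal as the problem or the demand grows. For multistage covering problems, Byrka and Srinivasan [2017] obtain ratios bounded away from one, in polynomial time when the number of stages is fixed.

The closest results of arbitrary accuracy are deterministic. With known demand and one rigid capacity, sequencing is a single-machine scheduling problem read backwards, for which Megow and Verschae [2018] gave an efficient approximation scheme. Aouad and Segev [2020] gave a scheme for the packing counterpart. We know of no approximation scheme for the stochastic sequencing problem, even with one kind of capacity. A deterministic argument may round the optimal sequence with hindsight. Here the rounding must be done as demand unfolds. It may also never give up any capacity, since the operating cost may jump.

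Venezia allows a separate cost function for each set of projects, so merely reading the data takes exponential time. Some structure is needed. We assume that installation costs add, and that operating costs depend on the sum of the projects' capacity vectors. This covers, among others:

(*a*) Reservoirs serving one region, with any penalty that grows with the shortage;

(*b*) Facilities serving a few regions or products, with the operating cost given by a distribution problem;

(*c*) Power plants with different convex cost curves, among which output is allocated at least cost (after a rounding of marginal costs).

Section 2 states the model and shows that its exact solution is PSPACE-hard.

In Section 3 there is one kind of capacity and the order is free. We let the planner divide the projects beforehand into $k$ ordered lists, and decide later only which lists to advance and when. The worst-case relative loss is then of exact order $\log k/k$. Lists achieving this order of magnitude can be drawn up with no knowledge of the demand. The same construction gives an efficient approximation scheme when the order is free and each project supplies a single kind of capacity.

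Section 4 contains the main result, Proposition 4.1. For any fixed number of kinds of capacity there is a polynomial-time approximation scheme. A project may supply several kinds at once, and there may be any number of sites, each with its own prescribed order. The result applies to (*c*) when the nonzero marginal costs have bounded ratio. The degree of the polynomial is very large, so this settles a question of complexity and is not a practical procedure.

Section 5 gives the example that proves the lower bounds of Section 3.

Several ideas are borrowed. Rounding costs while leaving capacities exact, and searching a family of sets that does not depend on the cost function, come from Megow and Verschae [2018]. Lemma 3.1 adapts the package-merge method of Larmore and Hirschberg [1990]. Section 4 uses the grouping by rank of Fernandez de la Vega and Lueker [1981], and shifted restarts in the manner of Hochbaum and Maass [1985] and Sitters [2014]. The constant $e$ for one list is the known constant of online bidding and universal sequencing (Chrobak *et al.* [2008], Epstein *et al.* [2012]), transferred to our setting. The example of Section 5 is an averaged form of bidding with a choice among $k$ sequences (*see* Angelopoulos and Kamali [2023]).

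## 2. THE MODEL

Let $N=\{1,\ldots,K\}$. Project $j$ costs $w_j>0$ to install and provides a capacity vector $a_j\in\mathbb R_+^d$. We write $w(A)$ and $a(A)$ for the sums over $A\subseteq N$. Vectors are compared coordinatewise.

The projects are partitioned into *sites*, and those at one site must be installed in a given order. A set is *admissible* if it consists of a prefix, possibly empty, of each site. The *closure* of a set is the smallest admissible set containing it. The order is *free* if every site has one project. Venezia's two cases are those of a single site and of a free order.

The environment $X_0,X_1,\ldots$ is a finite Markov chain with a given initial distribution and transition probabilities $\pi_{xy}$. Its state records the demand and anything else that affects operations. In each period the planner observes $X_t$, installs any number of projects, and pays an operating cost $c(X_t,z)$, where $z$ is the capacity then installed. We assume only that
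$$0\le c(x,z)\le\infty,\qquad c(x,z)\text{ is nonincreasing in }z,\qquad c(x,a(N))<\infty .$$
The discount factor is $\beta\in(0,1)$.

Venezia's demand process has this form when its distributions have finite support and stop changing after some date. The state then consists of the truncated date, the economic condition and the demand. A fixed operating charge for a project is included by adding its present value to $w_j$.

A *plan* $B$ is a sequence of admissible sets $B_t$, each a function of $X_0,\ldots,X_t$, with $B_{-1}=\emptyset$. Its *outlay* through period $t$ is
$$D_t(B)=\sum_{\tau\le t}w(B_\tau\setminus B_{\tau-1}).$$
Its cost is
$$\begin{aligned}V(B)&=E\sum_{t\ge0}\beta^t\big[w(B_t\setminus B_{t-1})+c(X_t,a(B_t))\big]\\&=E\sum_{t\ge0}\beta^t\big[(1-\beta)D_t(B)+c(X_t,a(B_t))\big].\end{aligned}\tag{2.1}$$

A *policy* is a plan $A$ with $A_{t-1}\subseteq A_t$, so that $D_t(A)=w(A_t)$. Let $V^*$ be the minimal cost of a policy. It is attained, since the problem is a finite discounted Markov decision problem. General plans are a bookkeeping device: a plan may forget a project, and pays again if it takes the project back.

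In statements about computation, the data are rational, the chain is given explicitly, and $c$ can be evaluated in polynomial time. Throughout, $0<\varepsilon\le1/2$. A map between sets is *increasing* if it preserves inclusion.

LEMMA 2.1: *Let $A$ and $B$ be plans for the same $X$, $c$ and $\beta$, possibly with different projects. Let $B$ and its projects depend on a random parameter $\xi$ independent of $X$. Suppose that $\gamma\ge1$ and that, on every path of $X$ and for every $t$,*
$$a(B_t)\ge a(A_t)\ \text{ for all }\xi,\qquad E_\xi D_t(B)\le\gamma D_t(A).$$
*Then $V(B)\le\gamma V(A)$ for some value of $\xi$.*

*Proof:* Comparing the second line of (2.1) term by term gives $E_\xi V(B)\le\gamma V(A)$. Q.E.D.

LEMMA 2.2: *Let $\mathcal F$ be a given family of admissible sets containing $\emptyset$ and $N$. In time polynomial in the input length and $|\mathcal F|$, one can compute the least cost of a plan with values in $\mathcal F$, and a policy that costs no more.*

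*Proof:* The best such plan solves the finite discounted problem
$$v(x,B)=\min_{C\in\mathcal F}\Big\{w(C\setminus B)+c(x,a(C))+\beta\sum_y\pi_{xy}v(y,C)\Big\}.\tag{2.2}$$
After actions of infinite cost are deleted, linear programming gives its value and an optimal decision table (Puterman [1994]). Let $B$ be the resulting plan, and install $A_t=B_0\cup\cdots\cup B_t$. This set is admissible, $a(A_t)\ge a(B_t)$, and $w(A_t)\le D_t(B)$. By Lemma 2.1, $V(A)\le V(B)$. Q.E.D.

Our task is therefore to find a small family within which every policy can be imitated. The next result, proved in the appendix, shows why some loss must be accepted.

PROPOSITION 2.1: *Let $d=1$ and $a_j=w_j$. Let the order be free, the demand nondecreasing, and the operating cost equal to the unmet demand.*

(*i*) *For every fixed rational $\beta$, computing $V^*$ is PSPACE-hard.*

(*ii*) *If $\beta$ is part of the input and P $\ne$ NP, no algorithm finds a policy of cost at most $(1+\varepsilon)V^*$ in time polynomial in both the input length and $1/\varepsilon$.*

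Part (*ii*) is the usual strong NP-hardness of deterministic sequencing, and is included for completeness.

## 3. EFFECT OF FIXING THE ORDER IN ADVANCE

Let $d=1$ and let the order be free. Suppose that, before period 0, the planner partitions the projects into at most $k$ ordered lists and thereafter treats the lists as sites. The lists may depend on all the data, including the law of the demand. Let $V_k^*$ be the least cost attainable in this way. Define
$$\gamma_k=\sup V_k^*/V^*,$$
the supremum being over all instances with $V^*>0$. Under certainty $V_1^*=V^*$, so any loss is due to uncertainty.

PROPOSITION 3.1: *We have $\gamma_1=e$, and for $k\ge3$,*
$$1+\frac{\ln k-\ln\ln k}{2k}\ \le\ \gamma_k\ \le\ 1+\frac{\ln k+O(1)}{k}.\tag{3.1}$$

If the bound on the loss is doubled, one set of lists serves for all demands, operating costs and discount factors.

PROPOSITION 3.2: *Let $k\ge4$. From the $w_j$ and $a_j$ alone one can construct at most $k$ lists, in time polynomial in the input length and $k$, with the following property. There is an increasing map $\Psi$ from subsets of $N$ to unions of prefixes of the lists such that*
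$$a(\Psi(A))\ge a(A),\qquad w(\Psi(A))\le\Big(1+\frac{2\ln k+O(1)}k\Big)w(A).$$

Thus any policy $A_t$ can be replaced by $\Psi(A_t)$. On every demand path and at every date, the replacement has at least as much capacity and has spent only slightly more. The constants in $O(1)$ are absolute.

Both propositions rest on the following lemma. Its idea is that once $m$ projects of one cost have been built, further projects of that cost can be handled in pairs with little waste.

LEMMA 3.1: *Let $u>0$ and let $m\ge1$ be an integer. Suppose each project $j$ has an integer level $s(j)$ and a nominal cost $\hat w_j=u2^{s(j)}\ge w_j$. The projects can be partitioned into blocks, each with a level, such that:*

(*i*) *There are at most $m$ blocks of level $s$, in a given order, and each costs at most its nominal cost $u2^s$;*

(*ii*) *An increasing map $\Phi$ assigns to each set $A$ a prefix of the blocks of each level, with*
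$$a(\Phi(A))\ge a(A),\qquad \hat w(\Phi(A))\le(1+2/m)\,\hat w(A).$$
*Here $\hat w(\Phi(A))$ is the sum of the nominal costs of the blocks.*

*Proof:* Work upward from the lowest level. The *units* of level $s$ are the projects of level $s$ and the packages formed at level $s-1$. Sort them by nonincreasing capacity. The first $m$, or all if there are fewer, become the blocks of level $s$. The others are grouped into consecutive pairs, the last possibly alone, and these are the packages formed at level $s$. Each nonempty level produces a block, so the process ends. This gives (*i*).

Let $A^s$ be the set of projects of level $s$ in $A$, and let $n_s=|A^s|$. Starting from $r_s=0$ below the lowest level, define
$$v_s=n_s+r_{s-1},\qquad f_s=\min(v_s,m),\qquad r_s=\lceil (v_s-m)^+/2\rceil .$$
By induction, level $s$ has at least $v_s$ units and forms at least $r_s$ packages. Let $\Phi(A)$ consist of the first $f_s$ blocks of each level. Every $f_s$ is nondecreasing in $A$, so $\Phi$ is increasing.

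Let $z_s$ be the capacity of these $f_s$ blocks, and $y_s$ that of the first $r_s$ packages formed at level $s$. Together they contain the $v_s$ largest units of level $s$. The projects of $A^s$ and the first $r_{s-1}$ packages formed at level $s-1$ are also $v_s$ units of level $s$. Hence
$$z_s+y_s\ge a(A^s)+y_{s-1}.$$
Summing over $s$ gives $a(\Phi(A))\ge a(A)$.

For the cost, write $f_s+2r_s=n_s+r_{s-1}+\chi_s$. Then $\chi_s\in\{0,1\}$, and $\chi_s=0$ when $v_s\le m$. Multiplying by $2^s$ and summing,
$$\sum_s2^sf_s=\sum_s2^sn_s+\sum_s2^s\chi_s.\tag{3.2}$$
If no $v_s$ exceeds $m$, the last sum vanishes. Otherwise let $h$ be the highest level with $v_h>m$. The last sum is at most $2^{h+1}$. Since $f_h=m$ and $f_{h+1}\ge1$, the left side is at least $m2^h+2^{h+1}$. Thus $\sum2^sn_s\ge m2^h$, and the last sum is at most $(2/m)\sum2^sn_s$. Q.E.D.

*Proof of Proposition 3.2:* Put $m=k$, $L=\lceil2\log_2k\rceil$ and $q=\lfloor k/L\rfloor\ge1$. Fix $\xi\in[0,1)$. Let $\hat w_j$ be the least number $2^{(\nu+\xi)/q}$, $\nu\in\mathbb Z$, that is at least $w_j$. Group the projects by $\nu$ modulo $q$. Within a group the nominal costs have the form $u2^s$, so Lemma 3.1 applies. Let $\Phi(A)$ be the union of its maps over the groups.

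For each group and each residue modulo $L$, form a list from the blocks whose level has that residue. Arrange them by increasing level, and in their given order within a level. The order inside a block is arbitrary. There are at most $qL\le k$ lists.

Let $\Psi(A)$ be the closure of $\Phi(A)$ with respect to these lists. This map is increasing and loses no capacity. Suppose $s$ is the highest level that $\Phi(A)$ uses in some list. Its nominal cost in that list is at least $u2^s$. The closure adds only blocks of levels $s-L,s-2L,\ldots$, of total nominal cost at most $mu2^s/(2^L-1)$. Therefore
$$w(\Psi(A))\le\Big(1+\frac2m\Big)\Big(1+\frac m{2^L-1}\Big)\hat w(A)=\Big(1+\frac{O(1)}k\Big)\hat w(A).\tag{3.3}$$
Finally, $\hat w(A)\le2^{1/q}w(A)$ and $2^{1/q}=1+(2\ln k+O(1))/k$. With $\xi=0$, the groups and levels are found by comparing $w_j^q$ with powers of 2. Q.E.D.

*Proof of the upper bounds in Proposition 3.1:* In the preceding construction take $\xi$ uniform on $[0,1)$. Then
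$$E_\xi\hat w_j=w_j\int_0^12^{y/q}\,dy=\Big(1+\frac{\ln k+O(1)}k\Big)w_j .$$
Apply (3.3) and Lemma 2.1 to $B_t=\Psi(A_t)$, where $A$ is an optimal policy. This gives the upper bound in (3.1) for $k\ge4$.

For one list, let $Q(v)$ be a set of largest capacity among those costing at most $v$, with $Q(v)=N$ for $v\ge w(N)$. List the projects of $Q(e^{p+\xi})$ for increasing $p\in\mathbb Z$, omitting repetitions. For $A\neq\emptyset$, let $U$ be the least $e^{p+\xi}\ge w(A)$, and map $A$ to the prefix obtained once $Q(U)$ has been listed. Map $\emptyset$ to itself. This map is increasing and loses no capacity. The prefix costs at most $Ue/(e-1)$, and $E_\xi U=(e-1)w(A)$. Lemma 2.1 gives $\gamma_1\le e$, which also covers $k=3$. Q.E.D.

The lower bounds are proved in Section 5.

The blocks also give an algorithm whose degree does not depend on $\varepsilon$. For this we allow any $d$.

PROPOSITION 3.3: *Suppose the order is free and each $a_j$ has at most one nonzero coordinate. A policy of cost at most $(1+\varepsilon)V^*$ can be computed in time $2^{O(d\varepsilon^{-1}\log^2(1/\varepsilon))}$ times a fixed polynomial in the input length.*

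*Proof:* Let $m=\lceil14/\varepsilon\rceil$. Round each cost up to the nearest number $(m+i)2^s$, with integers $s$ and $0\le i<m$. Group the projects by $i$ and by the kind of capacity they supply. Apply Lemma 3.1 to each of these at most $dm$ groups, and let $\Phi$ be the union of the maps.

For $A\ne\emptyset$, let $W$ be the least power of 2 that is at least $\hat w(\Phi(A))$. Add to $\Phi(A)$ every block of nominal cost at most $\tau=W/(dm^3)$. The added blocks cost at most
$$dm\cdot m\cdot2\tau=2W/m\le(4/m)\,\hat w(\Phi(A)).$$
The resulting map is increasing and loses no capacity. It multiplies cost by at most
$$(1+1/m)(1+2/m)(1+4/m)\le e^{7/m}\le1+\varepsilon .$$
By Lemma A.1 in the appendix, its values lie in an enumerable family of $O(K\log 2K)\,2^{O(dm\log^2m)}$ sets. Add $\emptyset$ and $N$, and apply Lemmas 2.1 and 2.2. Q.E.D.

## 4. THE CASE OF SEVERAL KINDS OF CAPACITY AND MANY SITES

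When a project supplies two kinds of capacity, no fixed number of lists suffices. Take $w_j=1$ and $a_j=(j,K+1-j)$. Let the demand be one of these vectors, drawn uniformly in period 0 and constant afterwards, and require that it be met. Then $V^*=1$. With $k$ lists, demand $a_j$ can be met by a single project only if $j$ heads a list, so the cost is at least $2-k/K$.

A polynomial number of states is still enough.

PROPOSITION 4.1: *Fix $d$ and $\varepsilon$. For the model of Section 2, with arbitrary sites, capacity vectors, Markov chain and discount factor, a policy of cost at most $(1+\varepsilon)V^*$ can be computed in polynomial time.*

The proof has three steps. We first give all sites the same cost profile. We then imitate any policy for as long as its outlay stays below a given budget. Finally we let the imitation forget its projects and start again whenever the budget is exceeded.

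Call a system *$(\Lambda,\kappa)$-regular* if every site $g$ has $\Lambda$ projects, with costs $u_g\alpha_1,\ldots,u_g\alpha_\Lambda$. The $\alpha_\ell$ must be common to all sites, sum to 1, and be at least $1/\kappa$.

LEMMA 4.1: *Fix an integer $L\ge1$, and put $\lambda=1+1/L$, $\Lambda=L^2$ and $\kappa=L\lambda^\Lambda$. One can construct in polynomial time $\Lambda$ systems, each $(\Lambda,\kappa)$-regular with at most $K$ sites, such that:*

(*i*) *A policy for any of them yields a policy of no greater cost for the original system;*

(*ii*) *One of them has minimal cost at most $\lambda^2V^*$.*

*Proof:* The *cumulative cost* of a project is its own cost plus that of its predecessors at its site. For $\ell\in\mathbb Z$, *step* $\ell$ of a site is the set, possibly empty, of its projects with cumulative cost in $(\lambda^{\ell-1},\lambda^\ell]$.

Fix $\xi\in\{0,\ldots,\Lambda-1\}$. Cut the steps of each site into *segments* $b+1,\ldots,b+\Lambda$, where $b\equiv\xi\pmod\Lambda$. Every segment containing a project becomes a site of the new system. Its projects are its $\Lambda$ steps, each with the total capacity of its members. The first step costs $\lambda^{b+1}$, and each later step $\ell$ costs $\lambda^\ell-\lambda^{\ell-1}$. Thus the prefix of a segment ending at step $\ell$ costs exactly $\lambda^\ell$. The new system is $(\Lambda,\kappa)$-regular and has total capacity $a(N)$.

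Map an admissible set $B$ of the new system to the closure of the original projects in its steps. This map is increasing and loses no capacity. If $\ell$ is the highest step of original site $g$ in $B$, the image spends at most $\lambda^\ell$ at $g$. But $B$ spends $\lambda^\ell$ on the segment of that step alone. Lemma 2.1 gives (*i*).

Conversely, map an original admissible set $A$ to the closure, in the new system, of the steps that meet $A$. This map is also increasing and loses no capacity. Suppose the last project of $A$ at site $g$ lies in step $\ell$, so that $A$ spends more than $\lambda^{\ell-1}$ there. The image spends $\lambda^\ell$ on the segment of that step, and at most $\lambda^b$ on an earlier segment ending at step $b<\ell$. Each $b$ ends a segment for exactly one $\xi$. For uniform $\xi$, the expected spending on the segments of $g$ is therefore at most
$$\lambda^\ell+\frac1\Lambda\sum_{b<\ell}\lambda^b=\lambda^\ell\Big(1+\frac1L\Big)=\lambda^2\cdot\lambda^{\ell-1}.$$
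Summing over sites and applying Lemma 2.1 gives (*ii*). Q.E.D.

The next lemma is the core of the argument. Small sites are sorted into a bounded number of types, and sites of one type are substituted for each other. This can lose a great deal of capacity, because the types compare the best projects only by their *ranks* in capacity per unit cost. The loss is repaired by keeping a small reserve of the best remaining projects installed ahead of need.

LEMMA 4.2: *Fix $d,\Lambda,\kappa$ and $\delta>0$. Given a $(\Lambda,\kappa)$-regular system and a budget $U>0$, one can construct in polynomial time a family $\mathcal F_U$ of admissible sets with the following property. There is an increasing map $\Phi_U$ from the admissible sets of cost at most $U$ into $\mathcal F_U$ such that*
$$a(\Phi_U(A))\ge a(A),\qquad w(\Phi_U(A))\le w(A)+\delta U .$$

*Proof:* Scale the costs so that $U=1$. Choose an integer $r\ge2$ with $(1+3d\kappa)/r\le\delta$, and put
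$$\eta=1/r,\qquad T=(3r+1)^{d\Lambda},\qquad\sigma=\eta/T .$$
Call site $g$ *small* if $u_g\le\sigma$. A set of cost at most 1 contains at most $\kappa/\sigma$ projects at the other sites, and $\Phi_U$ leaves this part unchanged. It remains to treat admissible sets $A\subseteq J$ with $w(A)\le1$, where $J$ is the set of projects at small sites.

*Classes and types.* Fix a coordinate $i$. Rank $J$ by nonincreasing *yield* $\rho_j=a_{ji}/w_j$. Let $p_j$ be the total cost of the projects ranked before $j$. The *head* consists of the projects with $p_j<2$, and the *tail* of the rest.

Divide the head into classes according to $\lfloor p_j/\eta\rfloor$. Each such class is an interval of the ranking and costs at most $\eta+\sigma\le2\eta$.

Let $\theta$ be the largest yield in the tail, or 0 if the tail is empty. Divide the tail into classes according to $\lfloor\rho_j/(\eta\theta)\rfloor$, using one class if $\theta=0$. In all there are at most $3r+1$ classes for coordinate $i$.

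The *type* of a small site records the class of each of its $\Lambda$ projects in each of the $d$ coordinates. There are at most $T$ types. Fix an order of the sites of each type. For each type and each $\ell\le\Lambda$, the $\ell$-th projects of these sites, in that order, form a *column*. Every class is a union of columns.

*The map.* In each column take the shortest prefix that costs at least as much as the part of $A$ in that column. Let $B$ be the union of these prefixes. Then
$$w(B\cap Y)\ge w(A\cap Y)\quad\text{whenever $Y$ is a union of classes.}\tag{4.1}$$

The set $B$ is admissible. To see this, fix a type and let $m_\ell$ be the sum of $u_g$ over its sites whose $\ell$-th project is in $A$. Since $A$ is admissible, $m_\ell$ is nonincreasing in $\ell$. The prefix chosen in column $\ell$ is the shortest whose $u_g$ sum to at least $m_\ell$, so its length is nonincreasing too.

The excess cost in column $\ell$ of a type is at most $\alpha_\ell\sigma$. Hence $w(B)\le w(A)+T\sigma=w(A)+\eta$.

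For each coordinate $i$, let $P_i$ be the shortest prefix of the $i$-th ranking with $w(P_i\setminus B)\ge2\eta$. If there is none, let $P_i=J$. In either case $w(P_i\setminus B)\le3\eta$. Define $C=\Phi_U(A)$ as the closure of $B\cup P_1\cup\cdots\cup P_d$.

When $A$ grows, $B$ grows, and then each $P_i$ can only lengthen. So $\Phi_U$ is increasing.

*Cost.* Since $B$ is admissible, every project of $C\setminus B$ shares a site with some $j\in P_i\setminus B$. That whole site costs at most $\kappa w_j$. Therefore
$$w(C)\le w(B)+3d\kappa\eta\le w(A)+\delta .$$

*Capacity.* Fix $i$, with its yields $\rho_j$ and its $\theta$. Let $J_y=\{j\in J:\rho_j>y\}$. For every $S\subseteq J$,
$$\sum_{j\in S}a_{ji}=\int_0^\infty w(S\cap J_y)\,dy.\tag{4.2}$$
Both $J_y$ and $P_i$ are prefixes of the $i$-th ranking. So either $J_y\subseteq P_i\subseteq C$, or $P_i$ is a proper subset of $J_y$ and $w(P_i\setminus B)\ge2\eta$. In both cases
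$$w(C\cap J_y)\ge\min\{w(J_y),\ w(B\cap J_y)+2\eta\}.\tag{4.3}$$

Suppose first that $y\ge\theta$. Then $J_y$ lies in the head, and consists of whole classes and part of at most one more. By (4.1), $w(B\cap J_y)\ge w(A\cap J_y)-2\eta$. Thus (4.3) gives
$$w(C\cap J_y)\ge w(A\cap J_y),\qquad y\ge\theta.\tag{4.4}$$

Suppose next that $0\le y<\theta$. The tail is then nonempty, so the head costs at least 2, and $J_y$ contains the head. Hence $w(J_y)\ge2\ge w(A)+2\eta$.

Let $Y$ be the head together with the tail classes that meet $J_{y+\eta\theta}$. Yields in one tail class differ by less than $\eta\theta$, so $J_{y+\eta\theta}\subseteq Y\subseteq J_y$. By (4.1) and (4.3),
$$w(C\cap J_y)\ge w(A\cap J_{y+\eta\theta})+2\eta .$$
Integrating, and using $w(A)\le1$,
$$\int_0^\theta w(C\cap J_y)\,dy\ge\int_{\eta\theta}^\theta w(A\cap J_y)\,dy+2\eta\theta\ge\int_0^\theta w(A\cap J_y)\,dy.\tag{4.5}$$
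By (4.2), (4.4) and (4.5), $C$ has at least as much capacity of kind $i$ as $A$.

*The family.* Let $\mathcal F_U$ consist of the closures of all sets formed from at most $\kappa/\sigma$ individual projects, a prefix of each column, and a prefix of each ranking. With $n$ projects there are at most $(n+1)^{\kappa/\sigma+\Lambda T+d}$ such choices. They can be enumerated directly, and they include every value of $\Phi_U$. Q.E.D.

*Proof of Proposition 4.1:* Let $L=\lceil10/\varepsilon\rceil$, $\lambda=1+1/L$ and $\delta=2^{-L}/L$. Consider one of the regular systems of Lemma 4.1. Let $U$ range over the powers of 2 between its least project cost and $2^L$ times its total cost. Let $\mathcal F$ be the union of the families $\mathcal F_U$, together with the empty set and the full set. This family can be constructed in polynomial time.

Let $A$ be an optimal policy for this system. Draw $\xi$ uniformly from $\{0,\ldots,L-1\}$. If $A_t=\emptyset$, put $B_t=\emptyset$. Otherwise let $U_t$ be the least number $2^s\ge w(A_t)$ with $s\equiv\xi\pmod L$, and put
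$$B_t=\Phi_{U_t}(A_t).$$
Then $B$ is a plan with values in $\mathcal F$, and $a(B_t)\ge a(A_t)$. Since $U_t<2^Lw(A_t)$, Lemma 4.2 gives $w(B_t)\le\lambda w(A_t)$.

Over a stretch of time in which $U_t$ is constant, the sets $B_t$ increase. The outlay in that stretch is therefore at most the cost of its last set. At time $t$, the current stretch has cost at most $\lambda w(A_t)$. Each completed stretch had its own budget $2^s<w(A_t)$, with $s\equiv\xi \pmod L$, and cost at most $\lambda2^s$. Hence
$$E_\xi D_t(B)\le\lambda\Big(w(A_t)+\frac1L\sum_{s:\,2^s<w(A_t)}2^s\Big)\le\lambda\Big(1+\frac2L\Big)w(A_t)\le\lambda^3w(A_t).$$
By Lemma 2.1, some plan with values in $\mathcal F$ costs at most $\lambda^3V(A)$.

Apply Lemma 2.2 to each of the regular systems, keep the one with the least computed value, and convert its policy by Lemma 4.1(*i*). By Lemma 4.1(*ii*), the result costs at most $\lambda^5V^*\le e^{\varepsilon/2}V^*\le(1+\varepsilon)V^*$. Q.E.D.

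For fixed $d$, the degree of the polynomial is $2^{O(\varepsilon^{-3})}$. The families depend only on the projects and on $\varepsilon$. The demand, the operating cost and $\beta$ enter only through (2.2).

The bound on $d$ cannot be dropped. With 0–1 capacity vectors and a constant demand that must be met, the problem contains set covering, which has no approximation scheme unless P = NP (Dinur and Steurer [2014]).

We now turn to plants whose costs are aggregated by allocating output among them, as Venezia proposed. Plant $j$ has a nondecreasing, convex, piecewise linear production cost $g_j$ on an interval $[0,\bar y_j]$, with $g_j(0)=0$. In each period the demand is divided at least cost among the installed plants and an unlimited outside source with a constant unit price. The outside source may represent shortage. Suppose that its price and all nonzero slopes lie in $[p,Rp]$ for some $p>0$.

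COROLLARY 4.1: *For fixed $R$ and $\varepsilon$, a policy of cost at most $(1+\varepsilon)V^*$ for such plants, with arbitrary sites, can be computed in polynomial time. If the order is free and each $g_j$ is linear up to capacity, the time is $(2R)^{O(\varepsilon^{-2}\log^2(1/\varepsilon))}$ times a fixed polynomial in the input length.*

*Proof:* Round the nonzero slopes up to numbers $p(1+\varepsilon/3)^i$. This preserves convexity and multiplies every operating cost by a factor between 1 and $1+\varepsilon/3$. It leaves $d=O(\varepsilon^{-1}\log2R)$ distinct slopes, including zero.

Let $a_{ji}$ be the length of the output range on which plant $j$ has the $i$-th slope. By convexity, the cheapest allocation uses these ranges and the outside source in order of increasing price. Its cost therefore depends on the installed set $A$ only through $a(A)$, and is nonincreasing in $a(A)$. Apply Proposition 4.1 with accuracy $\varepsilon/3$. In the linear case each $a_j$ has at most one nonzero coordinate, so Proposition 3.3 applies. Q.E.D.

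## 5. AN EXAMPLE

This example proves the lower bounds in Proposition 3.1. Each project is larger than all smaller ones combined, and all uncertainty is resolved at once.

*Parameters.* Fix $\Delta>0$, and let
$$w_j=e^{j\Delta},\qquad a_j=2^j,\qquad j=1,\ldots,K.$$
In period 0 the demand takes the value $2^j$ with probability $1/(Zw_j)$, where $Z=\sum_j1/w_j$. It never changes afterwards. With demand $x$ and capacity $z$, the operating cost is $w(N)(x-z)^+$.

*Free order.* Installing project $j$ when the demand is $2^j$ shows that $V^*\le K/Z$.

*Fixed lists.* Fix at most $k$ lists. Let $C_j$ be the least cost of a prefix of a list that contains a project numbered $j$ or higher. When the demand is $2^j$, the planner must in period 0 either install such a prefix or pay a shortage cost of at least $w(N)\ge C_j$. The ratio of the resulting cost to $V^*$ is therefore at least
$$\frac1K\sum_{j=1}^K\frac{C_j}{w_j}.\tag{5.1}$$

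Put $j_0=0$. As long as $j_{\mu-1}<K$, let $P_\mu$ be a prefix attaining $C_{j_{\mu-1}+1}$, and let $j_\mu$ be its highest project number. Since $C_j$ is nondecreasing, $C_j=w(P_\mu)$ for $j_{\mu-1}<j\le j_\mu$. If $\nu<\mu$ and $P_\nu,P_\mu$ belong to the same list, then $P_\nu\subset P_\mu$, because $j_\mu\notin P_\nu$.

Write $y_\mu=j_\mu\Delta$, $h_\mu=y_\mu-y_{\mu-1}$ and $Y=K\Delta=\sum h_\mu$. Summing geometric series shows that (5.1) equals
$$\frac\Delta{e^\Delta-1}\cdot\frac SY,\qquad\text{where}\quad S=\sum_\mu w(P_\mu)\big(e^{-y_{\mu-1}}-e^{-y_\mu}\big).\tag{5.2}$$

### RESULTS

*One list.* Here $w(P_\mu)\ge\sum_{\nu\le\mu}e^{y_\nu}$. Exchanging the sums and using $e^h\ge eh$,
$$S\ge\sum_\nu\big(e^{h_\nu}-e^{y_\nu-Y}\big)\ge eY-\frac1{1-e^{-\Delta}}.$$
Letting $K\to\infty$ and then $\Delta\to0$ in (5.2) gives $\gamma_1\ge e$.

*Several lists.* Let $k\ge3$, $G=\ln k-\ln\ln k$ and $b=G/k$. Then $0<b\le e^{-G}$. Call $\mu$ *crowded* if some $\nu<\mu$ has $P_\nu$ in the same list as $P_\mu$ and $y_\mu-y_\nu<G$.

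For a crowded index, $w(P_\mu)\ge(1+e^{-G})e^{y_\mu}$. Its term in $S$ is therefore at least
$$(1+e^{-G})(e^{h_\mu}-1)\ge(1+b)h_\mu .$$
The term of any other index is at least
$$e^{h_\mu}-1\ge h_\mu+h_\mu^2/2\ge(1+b)h_\mu-b^2/2 .$$
Within one list, the values $y_\mu$ of uncrowded indices are at least $G$ apart. So there are at most $k(1+Y/G)$ uncrowded indices, and
$$S\ge(1+b)Y-\frac{kb^2}2\Big(1+\frac YG\Big)=\Big(1+\frac b2\Big)Y-\frac{kb^2}2 .$$
The same limits give $\gamma_k\ge1+G/(2k)$. This completes the proof of Proposition 3.1.

The calculation explains the logarithm. A planner who keeps only widely spaced sizes within reach must often build too large a project. A planner who keeps closely spaced sizes must place projects of comparable cost in one list, and pay for the smaller to reach the larger. The two losses balance at order $\log k/k$. We have not determined the leading constant, which (3.1) places between $1/2$ and $1$.

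## APPENDIX

The following count is in the spirit of Chekuri and Khanna [2005].

LEMMA A.1: *The values of the map in the proof of Proposition 3.3 lie in a family of $O(K\log2K)\,2^{O(dm\log^2m)}$ sets, which can be enumerated with polynomial work per set.*

*Proof:* There are at most $K$ blocks. The number $W$ is a power of 2 between the largest nominal cost of a block in $\Phi(A)$ and $2K$ times that cost. So $W$ takes $O(K\log2K)$ values.

Fix $W$. Index by $h$ the pairs (group, level) that contain blocks of nominal cost $v_h>\tau$. The set is determined by the numbers $f_h\in\{0,\ldots,m\}$ of blocks taken from these pairs, and $\sum f_hv_h\le W$. The vectors satisfying this inequality form a downward closed set, so backtracking enumerates them.

Put $\bar v=W/(dm)=m^2\tau$. Each group has at most $1+2\log_2m$ levels with $\tau<v_h\le\bar v$. These allow at most $(m+1)^{dm(1+2\log_2m)}$ choices.

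The remaining coordinates satisfy $\sum f_hv_h/\bar v\le dm$, so their number of choices is at most
$$\sum_{f\ge0}\exp\Big(dm-\sum_hf_hv_h/\bar v\Big)=e^{dm}\prod_h\big(1-e^{-v_h/\bar v}\big)^{-1}\le(2e)^{dm}.$$
The last step holds because each group contributes at most $\prod_{s\ge0}(1-e^{-2^s})^{-1}<2$ to the product. Q.E.D.

*Proof of Proposition 2.1:* Write $x_t$ for the demand and $z_t=a(A_t)=w(A_t)$. The bracket in the second line of (2.1) equals
$$(1-\beta)x_t+(1-\beta)(z_t-x_t)^++\beta(x_t-z_t)^+.\tag{A.1}$$
Hence $V^*\ge V_0=(1-\beta)E\sum\beta^tx_t$. Equality holds if and only if some policy *matches* the demand, meaning that $z_t=x_t$ for all $t$ with probability 1. The number $V_0$ is computable in polynomial time.

(*i*) We reduce from deciding the truth of a quantified Boolean formula in conjunctive normal form, which is PSPACE-complete (Garey and Johnson [1979]). Choose distinct powers of 10: one number $r_\ell$ for each literal $\ell$, one $u_i$ for each variable $i$, and one $v_C$ for each clause $C$. Let $M$ be ten times the largest. Create projects of the following sizes:

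- $M+r_\ell$ and $M+u_i-r_\ell$, for each of the two literals $\ell$ of each variable $i$. We call these the *pair* of $\ell$.
- $M+v_C-r_\ell$, for each clause $C$ and each literal $\ell\in C$.

The demand starts at zero and rises once per period, treating the variables in the order of their quantifiers.

- For an existential variable $i$, it rises by $2M+u_i$.
- For a universal variable $i$, one of its literals $\ell$ is drawn at random. The demand rises by $M+r_\ell$, and in the next period by $M+u_i-r_\ell$.
- At the end a clause $C$ is drawn at random. The demand rises by $2M+v_C$ and then stays constant.

After each variable the demand does not depend on the earlier draws. The chain therefore has polynomially many states.

All sizes lie in $[0.9M,1.1M]$. A rise near $M$ can thus be matched only by one project, and a rise near $2M$ only by two. Once $M$ is cancelled, the matching equation has coefficients of absolute value at most 3 on distinct powers of 10, so each coefficient must vanish. It follows that:

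- An existential rise is matched exactly by the pair of either literal of that variable.
- The universal rises are matched only by the pair of the literal drawn.
- The last rise is matched exactly by two projects $M+v_C-r_\ell$ and $M+r_\ell$ with $\ell\in C$.

Declare a literal false when its pair is used for its variable. The last rise can be matched precisely when $C$ contains a true literal. A matching policy is therefore the same as a winning strategy for the existential player. So $V^*=V_0$ if and only if the formula is true.

(*ii*) Take an instance of 3-Partition, consisting of $3n$ integers strictly between $b/4$ and $b/2$ with sum $nb$, where $n\ge2$. This problem is NP-complete even when $b$ is polynomially bounded (Garey and Johnson [1979]). Use the integers as sizes, and put $x_t=b\min(t+1,n)$ and $\beta=1-1/n$.

The demand can be matched if and only if the partition exists. By (A.1), a mismatch in the first $n$ periods adds at least $\beta^{n-1}/n\ge1/(en)$ to the cost, while $V_0\le nb$. If the partition exists and $\varepsilon=1/(3n^2b)$, every policy of cost at most $(1+\varepsilon)V^*$ therefore exhibits one in its first $n$ periods. Q.E.D.
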